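# Nonlinear approximation with Gaussians of arbitrary widths. Inverse estimates on the line

Claude

*Autonomous unpublished manuscript*

We prove a sharp Bernstein inequality for linear combinations $S$ of $m$ Gaussians of one variable, with arbitrary real centers, widths and coefficients. On every interval,
$$\|S^{(r)}\|_{L^\eta}\le C m^r\|S\|_{L^p},\qquad 1/\eta=r+1/p,\quad r\ge1,\quad 0<p\le\infty,$$
and the corresponding Besov inequality holds for $p<\infty$. The proof also covers polynomial multiples of the Gaussian, such as the Mexican hat. For $1<p<\infty$ it follows that the dictionary of all dilates and translates has exactly the approximation classes of a wavelet basis in $L^p(\mathbb R)$, at every rate. For dyadic lattice systems whose translation step is small enough, depending on $p$ and on the range of rates, the best approximation, thresholding and sparsity classes coincide. In several variables we obtain an inverse estimate on cubes with the best possible power of $m$, but no characterization.

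*Key Words:* Redundant dictionaries, nonlinear $m$-term approximation, Bernstein inequality, Gaussian mixtures, Mexican hat, Besov spaces, sign changes

## INTRODUCTION

A **dictionary** in a Banach space is a countable set of vectors of norm one. Its **approximation classes** consist of the elements that $m$-term combinations approximate at a prescribed rate. For an orthonormal basis, the theorem of Stechkin, DeVore and Temlyakov [Ste55, DT96] describes these classes by the decay of coefficients. Gribonval and Nielsen [GN02] set out to extend this description to redundant dictionaries. They proved the direct half under a simple structural hypothesis, and they identified the **Bernstein inequality** as a main obstacle to the converse.

The difficulty is cancellation. In a redundant dictionary, $m$ terms with enormous coefficients can have a small sum that resembles none of them. We show that Gaussians on the line gain nothing from this: every $m$-term sum is as smooth as a sum of $\mathcal O(m)$ wavelets with the same norm. No separation of the centers or widths, and no bound on the coefficients, is assumed.

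Section 1 recalls the classes, discusses earlier work and states the results. In Section 2 we bound the number of sign changes of a Gaussian sum. This bound alone does not control the number of scales on which the sum is active.

Section 3 contains the main new argument. If a sum is active on too many scales, we can add $n$ terms that create $3n$ sign changes, although each added term is allowed only two. The Bernstein inequalities follow in Section 4, and the characterizations in Section 5. Section 6 treats several variables and sharpness. The direct estimates, which use known methods, are collected in an appendix.

## 1. APPROXIMATION CLASSES AND GAUSSIAN DICTIONARIES

### 1.1. Approximation and smoothness classes

We use the notation of [GN02]. Let $\mathcal D=\{g_k\}$ be a dictionary in $X$, and let $\sigma_m(f)$ be the distance from $f$ to the set of $m$-term combinations. For $\alpha>0$ and $0<q\le\infty$, the class $\mathcal A^\alpha_q(\mathcal D)$ is defined by the finiteness of
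$$\|f\|_X+\big\|\{m^{\alpha-1/q}\sigma_m(f)\}_{m\ge1}\big\|_{\ell^q}.$$
For the **Chebyshev class** $\mathcal C^\alpha_q(\mathcal D)$, replace $\sigma_m(f)$ by the distance to $\operatorname{span}(g_{\pi_1},\dots,g_{\pi_m})$ and take the infimum over injections $\pi$. For the **thresholding class** $\mathcal T^\alpha_q(\mathcal D)$, replace it by $\|f-\sum_{k\le m}c_kg_{\pi_k}\|_X$ and take the infimum over $\pi$ and over sequences with $|c_k|$ nonincreasing.

Write $\ell^\tau_q$ for the Lorentz sequence spaces. The dictionary is **$\ell^p_1$-hilbertian** if the synthesis operator $Tc=\sum c_kg_k$ is bounded from $\ell^p_1$ to $X$. In that case, for $p>1$ and $\tau<p$, the smoothness class is $\mathcal K^\tau_q(\mathcal D)=T\ell^\tau_q$ with the quotient quasinorm, and [GN02, Theorem 3.2] gives
$$\mathcal K^\tau_q(\mathcal D)\hookrightarrow\mathcal T^\alpha_q(\mathcal D)\hookrightarrow\mathcal C^\alpha_q(\mathcal D)\hookrightarrow\mathcal A^\alpha_q(\mathcal D),\qquad 1/\tau=\alpha+1/p. \tag{1}$$

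For an interval $\Omega$ and an integer $r>\alpha$, let $\omega_r$ be the $r$-th modulus of smoothness and put
$$|f|_{B^\alpha_\tau(\Omega)}=\Big(\int_0^\infty t^{-\alpha\tau}\,\omega_r(f,t)_{L^\tau(\Omega)}^\tau\,\frac{dt}{t}\Big)^{1/\tau}.$$
We need two classical descriptions of these Besov spaces. In both, $1/\tau=\alpha+1/p$.

*Splines* [Pet88], [DL93, Chap. 12]. Let $\Omega$ be bounded, $0<p<\infty$, and let $\Pi_{m,r}$ be the set of piecewise polynomials of degree less than $r$ with at most $m$ pieces. Then
$$|P|_{B^\alpha_\tau(\Omega)}\le Cm^\alpha\|P\|_{L^p(\Omega)},\qquad P\in\Pi_{m,r},\quad 0<\alpha<r, \tag{2}$$
and by scaling $C$ does not depend on $\Omega$. The matching Jackson inequality also holds. The approximation classes of $\Pi_{m,r}$ are therefore the real interpolation spaces between $L^p$ and these Besov spaces. For $q=\tau$ they equal $B^\alpha_\tau(\Omega)$.

*Wavelets* [Mey92, DJP92, DeV98]. Let $1<p<\infty$, let $\mathcal B$ be the Meyer basis normalized in $L^p(\mathbb R)$, and let $c(f)$ be the coefficient sequence of $f\in L^p(\mathbb R)$. Then $\mathcal B$ is $\ell^p_1$-hilbertian, and
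$$\|c(f)\|_{\ell^p_\infty}\lesssim\|f\|_{L^p},\qquad \|c(f)\|_{\ell^\tau}\asymp|f|_{B^\alpha_\tau(\mathbb R)}. \tag{3}$$

### 1.2. Dictionaries of Gaussian type

**Definition 1.1.** A smooth real function $\varphi$ is of **Gaussian type of order $r_0\ge0$** if $\varphi^{(r_0)}(x)=Q(x)e^{-x^2/2}$ for a nonzero polynomial $Q$. We put
$$\Sigma_m(\varphi)=\Big\{\sum_{k=1}^m c_k\varphi(a_kx+b_k):\ c_k\in\mathbb C,\ a_k,b_k\in\mathbb R\Big\}.$$

The Gaussian and the Mexican hat $(1-x^2)e^{-x^2/2}$ have order $0$. The normal distribution function has order $1$. Its product with $x$, the GELU activation used in neural networks, has order $2$.

For $\varphi$ of order $0$ we consider the following dictionaries, normalized in $L^p(\mathbb R)$:
$$\mathcal D_b=\{\varphi(2^jx-kb)\}_{j,k\in\mathbb Z},\qquad \mathcal D_{\mathbb Q}=\{\varphi(ax+b)\}_{a,b\in\mathbb Q,\ a\ne0}.$$
The second has the same best approximation errors as the family of all dilates and translates.

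### 1.3. Known estimates

Direct estimates for dilates and translates of a smooth, well localized function are due to Petrushev [Pet00] and to Kyriazis and Petrushev [KP02]. See also Hangelbroek and Ron [HR10] for Gaussians. That work leaves the problem of the companion Bernstein inequality. The recent preprint [Pre26] shows that the inequality fails, for a range of exponents, for Gaussian and rational kernels in every dimension $d\ge2$.

On the line there are two classical positive results: Pekarskii's inequality for rational functions [Pek84, Pek86], and Petrushev's inequality (2). The characterization for redundant spline framelets in [GN02, Example 5.2] rests on the latter. For Gaussians of a common width, inequalities of Markov–Bernstein type were obtained by Mhaskar [Mha05] and Erdélyi [Erd06]. To our knowledge, the case of arbitrary widths on the line has remained open.

### 1.4. Main results

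**Theorem 1.1.** *Let $\varphi$ be of Gaussian type of order $r_0$, let $r\ge\max(1,r_0)$ be an integer, and let $\Omega\subset\mathbb R$ be any interval. For all $m\ge1$ and $S\in\Sigma_m(\varphi)$,*
$$\|S^{(r)}\|_{L^\eta(\Omega)}\le Cm^r\|S\|_{L^p(\Omega)},\qquad 0<p\le\infty,\quad 1/\eta=r+1/p, \tag{4}$$
*and*
$$|S|_{B^\alpha_\tau(\Omega)}\le Cm^\alpha\|S\|_{L^p(\Omega)},\qquad 0<p<\infty,\quad 0<\alpha<r,\quad 1/\tau=\alpha+1/p. \tag{5}$$
*The constants depend only on $\varphi$, $r$, $p$ and $\alpha$.*

**Theorem 1.2.** *Let $\varphi$ be of Gaussian type of order $0$, and let $X=L^p(\mathbb R)$ with $1<p<\infty$. Below, $0<q\le\infty$ and $1/\tau=\alpha+1/p$, and equalities hold with equivalent quasinorms.*

*(i) If $\mathcal D$ is any dictionary of dilates and translates of $\varphi$, then $\mathcal A^\alpha_q(\mathcal D)\hookrightarrow\mathcal K^\tau_q(\mathcal B)$ for all $\alpha>0$.*

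*(ii) For every $\alpha_0>0$ there is $b_0=b_0(\varphi,p,\alpha_0)>0$ such that, for $0<b\le b_0$ and $0<\alpha<\alpha_0$,*
$$\mathcal A^\alpha_q(\mathcal D_b)=\mathcal C^\alpha_q(\mathcal D_b)=\mathcal T^\alpha_q(\mathcal D_b)=\mathcal K^\tau_q(\mathcal D_b)=\mathcal K^\tau_q(\mathcal B).$$
*Moreover, one linear right inverse of the synthesis operator maps each of these classes boundedly into $\ell^\tau_q$.*

*(iii) For all $\alpha>0$,*
$$\mathcal A^\alpha_q(\mathcal D_{\mathbb Q})=\mathcal C^\alpha_q(\mathcal D_{\mathbb Q})=\mathcal T^\alpha_q(\mathcal D_{\mathbb Q})=\mathcal K^\tau_q(\mathcal B).$$

For $q=\tau$, the common space is $\{f\in L^p(\mathbb R):|f|_{B^\alpha_\tau}<\infty\}$.

## 2. COUNTING SIGN CHANGES

### 2.1. A rule of signs

For a real function $f$, let $V(f)$ be the supremum of the integers $k$ for which there are points $x_0<\dots<x_k$ with $f(x_{i-1})f(x_i)<0$ for all $i$. An upper bound on $V$ is preserved under pointwise limits.

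Let $\Gamma_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$. We use two classical forms of Descartes' rule [Kar68]. First, a real combination of $k$ exponentials $e^{\xi x}$, $\xi\in\mathbb R$, has at most $k$ sign changes. Second,
$$V(\Gamma_t*v)\le V(v) \tag{6}$$
for every real, piecewise continuous $v$ of at most exponential growth.

Kalai, Moitra and Valiant [KMV10] used the heat flow to count the zeros of a combination of Gaussians. The next lemma follows their induction. What we need in addition is that an affine factor costs nothing, and that an exponential costs only one sign change.

**Lemma 2.1.** *Let*
$$f(x)=\sum_{j=1}^n\big(u_j\Gamma_{t_j}+v_j\Gamma'_{t_j}\big)(x-b_j)+\sum_{i=1}^kc_ie^{\xi_ix},$$
*where all parameters are real and $t_j>0$. Then $V(f)\le2n+k$.*

*Proof.* The case $n=0$ is Descartes' rule. For $n\ge1$, by relabelling and passing to a limit, we may assume that $t:=t_n<t_j$ for all $j<n$. Put $b=b_n$. The semigroup property gives
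$$f=\Gamma_t*g+(u_n\Gamma_t+v_n\Gamma_t')(\cdot-b),$$
where $g$ has the same form as $f$, with $n-1$ Gaussian terms and $k$ exponentials.

Let $g_\varepsilon$ agree with $g$ outside $[b-\varepsilon,b+\varepsilon]$, and put
$$g_\varepsilon=\frac{u_n}{2\varepsilon}+\frac{v_n}{\varepsilon^2}\ \text{ on }[b-\varepsilon,b),\qquad g_\varepsilon=\frac{u_n}{2\varepsilon}-\frac{v_n}{\varepsilon^2}\ \text{ on }[b,b+\varepsilon].$$
Then $\Gamma_t*g_\varepsilon\to f$ pointwise as $\varepsilon\to0$.

If $g\equiv0$, then $V(g_\varepsilon)\le1$. Otherwise $g$, being analytic, has constant nonzero signs $s_-$ and $s_+$ immediately to the left and right of $b$. For small $\varepsilon$ we have inserted two values between these signs. The resulting four signs change at most twice if $s_-=s_+$, and at most three times if $s_-\ne s_+$. In all cases $V(g_\varepsilon)\le V(g)+2$. Now apply (6) and the induction hypothesis, and let $\varepsilon\to0$. □

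Let $\mathcal G_N$ be the set of real functions
$$\sum_jQ_j(x)e^{-a_j(x-b_j)^2},\qquad a_j>0,\quad b_j\in\mathbb R,\quad \sum_j(1+\deg Q_j)\le N.$$
Each term is a combination of the derivatives of orders $0,\dots,\deg Q_j$ of one Gaussian. Replacing derivatives by differences, we see that every $F\in\mathcal G_N$ is a locally uniform limit of combinations of $N$ Gaussians. Lemma 2.1 therefore gives the following.

**Corollary 2.1.** *Let $F\in\mathcal G_N$. If $\Theta$ is a sum of $n$ Gaussians, each multiplied by a real affine function, then*
$$V(F+\Theta)\le2N+2n. \tag{7}$$
*If $\Theta$ is a real combination of $n$ real exponentials, then*
$$V(F+\Theta)\le2N+n. \tag{8}$$

Since $F'\in\mathcal G_{2N}$, we have in particular $V(F)\le2N$ and $V(F')\le4N$.

### 2.2. Limitations of the count

For $r=1$ and $p=\infty$, inequality (4) follows at once, because a function with $\mathcal O(m)$ intervals of monotonicity has variation $\mathcal O(m)\|S\|_\infty$. The corresponding estimate for rational functions goes back to Dolzhenko [Dol63].

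For $p<\infty$, no bound on the sign changes of $S$ and its derivatives can suffice. The function $x^{-1/p}$ on $(\varepsilon,1)$ has derivatives of constant sign, yet
$$\|S^{(r)}\|_{L^\eta}\big/\|S\|_{L^p}\asymp\big(\log(1/\varepsilon)\big)^r.$$
We must show that an element of $\mathcal G_N$ can behave like a power function on only $\mathcal O(N)$ scales, counted over all locations together. This will use the exact coefficients of $n$ in (7) and (8).

## 3. COUNTING SCALES

In this section $\Omega=(A,B)$ is bounded, $F\in\mathcal G_N$ is nonzero, and $\gamma\ge1$. Let $Z$ consist of $A$, $B$, and the points of $\Omega$ where $F$ or $F'$ changes sign. We call the components of $\Omega\setminus Z$ **gaps**. There are at most $7N$ gaps. On each of them $F$ does not change sign and $|F|$ is monotone.

**Definition 3.1.** A **right site** is a triple $\lambda=(z,+,\rho)$, where $\rho\in2^{\mathbb Z}$ and $z$ is the left endpoint of a gap of length at least $2\rho$. We call $z$ its base and $\rho$ its scale, and we put $x_\lambda=z+\rho$. A **left site** $(z,-,\rho)$ is defined symmetrically, with $x_\lambda=z-\rho$. The **weight** of a site is
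$$w_\lambda=\rho^\gamma|F(x_\lambda)|.$$

Note that $\operatorname{dist}(x_\lambda,Z)=\rho$, and that distinct right sites of scale $\rho$ have bases at least $2\rho$ apart. The result of this section is that the infinite sequence $w$ satisfies the same norm inequalities as a sequence with $\mathcal O(N)$ nonzero entries.

**Proposition 3.1.** *For $0<\eta<p\le\infty$,*
$$\|w\|_{\ell^\eta}\le C(\gamma,\eta,p)\,N^{1/\eta-1/p}\,\|w\|_{\ell^p}.$$

The proof requires three lemmas.

### 3.1. Three kinds of sites

Let $\lambda=(z,+,\rho)$. Let $z^*\le z$ be the largest point of $Z$ that either equals $A$ or is the right endpoint of a gap of length at least $2\rho$. We call $\lambda$

- **crowded** if $z-z^*>\rho$;
- a **boundary site** if $z-z^*\le\rho$ and $z^*=A$;
- **paired** if $z-z^*\le\rho$ and $z^*\ne A$.

In the last case its **partner** is the left site $\lambda^*=(z^*,-,\rho)$. Left sites are classified symmetrically, so that $\lambda^*$ is paired and its partner is $\lambda$. A paired site is **leading** if $w_\lambda\ge w_{\lambda^*}$.

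**Lemma 3.1.** *There are at most $56N$ crowded sites.*

*Proof.* If $(z,+,\rho)$ is crowded, then $(z-\rho,z)$ is covered, up to a finite set, by gaps shorter than $2\rho$. For fixed $\rho$ these intervals are disjoint. Hence the number of crowded right sites is at most
$$\sum_{\rho\in2^{\mathbb Z}}\ \sum_{\text{gaps }I:\ |I|<2\rho}\frac{|I|}{\rho}=\sum_I\ \sum_{\rho>|I|/2}\frac{|I|}{\rho}\le4\cdot7N.$$
The same bound holds for left sites. □

### 3.2. Separated families

Let $L=2^\kappa$, where $\kappa\ge3$ is an integer. A family of right sites is **$L$-separated** if distinct scales in it differ by a factor of at least $L$, and distinct bases at the same scale $\rho$ are at least $2L\rho$ apart.

Every finite family of right sites has an $L$-separated subfamily containing at least the fraction $1/(\kappa L)$ of its members. Indeed, keep the most frequent residue of $\log_2\rho$ modulo $\kappa$, and then keep every $L$-th base at each scale.

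For $\lambda=(z,+,\rho)$, put
$$\Phi_\lambda(x)=\rho^{-\gamma}\big(1+|x-z|/\rho\big)^{-\gamma-2}.$$

**Lemma 3.2.** *Let $\Lambda$ be $L$-separated and $\lambda=(z,+,\rho)\in\Lambda$. If $\operatorname{dist}(x,Z)=\rho$ and $|x-z|\le2\rho$, then*
$$\sum_{\lambda'\in\Lambda\setminus\{\lambda\}}\Phi_{\lambda'}(x)\le C_0(\gamma)\,L^{-1}\rho^{-\gamma}.$$

*Proof.* The bases at a given scale $\rho'$ are at least $2\rho'$ apart. Those at distance at least $D$ from $x$ therefore contribute at most
$$C(\rho')^{-\gamma}(1+D/\rho')^{-\gamma-1}.$$
For $\rho'\ge L\rho$, take $D=0$. The sum over these scales is at most $C(L\rho)^{-\gamma}$.

For $\rho'\le\rho/L$, all bases lie in $Z$, so we may take $D=\rho$. Such a scale contributes at most $C\rho^{-\gamma}\rho'/\rho$, and the sum is at most $C\rho^{-\gamma}/L$.

For $\rho'=\rho$ and $\lambda'\neq\lambda$, we may take $D=L\rho$. Since $\gamma\ge1$, the three bounds give the result. □

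### 3.3. Sites of a given weight

**Lemma 3.3.** *For every $t>0$, at most $C(\gamma)N$ leading or boundary sites satisfy $t\le w_\lambda<2t$.*

*Proof.* After multiplying $F$ by a constant we may take $t=1$. By reflection it is enough to count right sites. By Section 3.2 it is enough to bound the size of a finite $L$-separated family $\Lambda$ of them, for one value $L=L(\gamma)$.

We will attach test functions $\theta_\lambda$ to some members of $\Lambda$. They will satisfy
$$|\theta_\lambda|\le C_1(\gamma)\,\Phi_\lambda\quad\text{on }\Omega, \tag{9}$$
with $C_1$ independent of $L$. Fix $L>C_0C_1$. If $\lambda\in\Lambda$ has scale $\rho$, and $x$ is $x_\lambda$ or, for a paired site, $x_{\lambda^*}$, then Lemma 3.2 gives
$$\sum_{\lambda'\ne\lambda}|\theta_{\lambda'}(x)|<\rho^{-\gamma}. \tag{10}$$

*Leading sites.* Suppose that all members of $\Lambda$ are leading. For each base, order its sites by scale and group them into consecutive triples, discarding at most two. If there are $n$ triples in total, then
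$$\#\Lambda\le3n+14N.$$
For a triple $\lambda_1,\lambda_2,\lambda_3$ with base $z$ and scales $\rho_1<\rho_2<\rho_3$, mark the four points
$$y=x_{\lambda_2^*}\ <\ x_1=z+\rho_1\ <\ x_2=z+\rho_2\ <\ x_3=z+\rho_3.$$

The points of right sites lie in the closed left halves of their gaps, and the points of left sites lie in the closed right halves. A marked point of each kind could coincide only at the midpoint of a gap. That would give two members of $\Lambda$ with the same scale $\rho$ and distinct bases at most $3\rho$ apart, which is excluded. Thus the $4n$ marked points are distinct, and the points $x_1,x_2,x_3$ of a triple are consecutive among them.

We prescribe a sign at each marked point. At $x_1$ and $x_3$ take the sign of $F$, which is the same at both. At $x_2$ take the opposite sign. Then go through the points $y$ from right to left, giving each the sign opposite to that of the next marked point on its right. The prescribed sign changes immediately after every $y$, every $x_1$ and every $x_2$. It therefore changes at least $3n$ times.

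To the middle site of each triple attach
$$\theta_{\lambda_2}(x)=\pm4\rho_2^{-\gamma}\,u^\nu e^{1-u^2},\qquad u=\frac{2x-x_2-y}{x_2-y},\quad \nu\in\{0,1\}.$$
This function has modulus $4\rho_2^{-\gamma}$ at $y$ and at $x_2$. The choices of $\pm$ and $\nu$ realize all four pairs of signs at these two points, and we take the prescribed pair. Since $2\rho_2\le x_2-y\le3\rho_2$ and $y<z<x_2$, estimate (9) holds.

Let $\Theta$ be the sum of these $n$ functions. At $x_i$, $i=1,3$, we have $|F(x_i)|\ge\rho_i^{-\gamma}$, so by (10) the function $F+\Theta$ has the sign of $F$ there. At $x_2$ and at $y$ we have $|F|<2\rho_2^{-\gamma}$; at $y$ this is because $\lambda_2$ is leading. By (10), $F+\Theta$ has the sign of $\theta_{\lambda_2}$ at these two points.

So $F+\Theta$ takes all the prescribed signs, and (7) gives
$$3n\le V(F+\Theta)\le2N+2n.$$
Hence $n\le2N$ and $\#\Lambda\le20N$.

*Boundary sites.* Suppose that all members of $\Lambda$ are boundary sites. Then $\rho\le x_\lambda-A\le2\rho$, so the points $x_\lambda$ are ordered like their scales. Keep at least half of the sites, so that all the values $F(x_\lambda)$ have the same sign $s$. Group these sites into $n$ consecutive triples, discarding at most two. To the middle site of a triple, with scale $\rho_2$ and point $x_2$, attach
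$$\theta_{\lambda_2}(x)=-4s\,\rho_2^{-\gamma}e^{(x_2-x)/\rho_2}.$$
Estimate (9) holds because $x_2-x\le2\rho_2$ on $\Omega$.

Let $\Theta$ be the sum of these functions. As before, (10) shows that $F+\Theta$ has signs $s,-s,s$ on each triple. By (8), $2n\le2N+n$. Hence $\#\Lambda\le2(3n+2)\le16N$. □

*Proof of Proposition 3.1.* Let $\Lambda_0$ be the set of crowded, boundary and leading sites. Every other site has a leading partner of larger weight, so
$$\sum_\lambda w_\lambda^\eta\le2\sum_{\lambda\in\Lambda_0}w_\lambda^\eta.$$
We may assume $0<\|w\|_{\ell^p}<\infty$. Put $t=N^{-1/p}\|w\|_{\ell^p}$. By Lemmas 3.1 and 3.3,
$$\sum_{\lambda\in\Lambda_0,\ w_\lambda<2t}w_\lambda^\eta\le CN\sum_{k\ge0}(2^{1-k}t)^\eta\le CNt^\eta.$$
If $p=\infty$, no weight reaches $2t$. If $p<\infty$, the weights that do reach $2t$ contribute at most $t^{\eta-p}\|w\|_{\ell^p}^p=Nt^\eta$. Taking $\eta$-th roots finishes the proof. □

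## 4. BERNSTEIN INEQUALITIES

We now prove Theorem 1.1. By treating real and imaginary parts separately, we may assume that $S$ is real. Our constants will not depend on $\Omega$, so by monotone convergence we may assume that $\Omega$ is bounded. The function $F=S^{(r)}$ belongs to $\mathcal G_N$ with
$$N=m(\deg Q+r-r_0+1).$$
If $F\equiv0$, both left-hand sides vanish. Otherwise we use the sites of Section 3 with $\gamma=r+1/p=1/\eta$.

### 4.1. The inequality for derivatives

*Proof of (4).* Consider a gap $I$ with left endpoint $z$ on which $|F|$ is nonincreasing. The other case is symmetric. The intervals $(z+\rho,z+4\rho)$, taken over the right sites with base $z$, cover $I$. Since $\gamma\eta=1$, the integral of $|F|^\eta$ over the part of $I$ in such an interval is at most
$$3\rho|F(z+\rho)|^\eta=3w_\lambda^\eta.$$
Summing over all gaps gives
$$\|F\|_{L^\eta(\Omega)}\le C\|w\|_{\ell^\eta}. \tag{11}$$

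Next, for a site $\lambda$ of scale $\rho$, put $J_\lambda=[x_\lambda-\rho/2,x_\lambda+\rho/2]$. This interval lies in a gap. On one of its two halves, $|F|\ge|F(x_\lambda)|$. Take $h=\rho/(4r)$. By the mean value theorem for differences, $|\Delta_h^rS(x)|\ge h^r|F(x_\lambda)|$ whenever $[x,x+rh]$ lies in that half. These $x$ form an interval of length $\rho/4$, so
$$w_\lambda\le C\|S\|_{L^p(J_\lambda)}.$$
No point lies in more than four of the intervals $J_\lambda$. Therefore
$$\|w\|_{\ell^p}\le C\|S\|_{L^p(\Omega)}. \tag{12}$$
Since $1/\eta-1/p=r$, inequality (4) follows from (11), Proposition 3.1 and (12). □

### 4.2. The inequality for Besov spaces

To deduce (5) from (4), we approximate $S$ by splines. The argument is the classical balancing of knots for a function with a monotone derivative; compare [Bur74] and [DL93, Chap. 12].

**Lemma 4.1.** *For every integer $M\ge1$ there is $P\in\Pi_{M+7N,\,r}$ such that*
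$$\|S-P\|_{L^p(\Omega)}\le C(N/M)^r\|S\|_{L^p(\Omega)}.$$

*Proof.* Let $I$ be a subinterval of a gap. After a translation and possibly a reflection, $I=(0,l)$ and $|F|$ is nonincreasing on $I$. Let $P_I$ be the Taylor polynomial of $S$ of degree $r-1$ at $l$, and put $t_k=2^{-k}l$. For $x\in I$,
$$|S(x)-P_I(x)|\le\int_x^l t^{r-1}|F(t)|\,dt\le C\sum_{k\ge1}t_k^r|F(t_k)|\,\mathbf 1_{(0,2t_k)}(x).$$
Since $\eta\le\min(1,p)$, the functional $\|\cdot\|_{L^p}^\eta$ is subadditive. Hence
$$\|S-P_I\|_{L^p(I)}^\eta\le C\sum_{k\ge1}t_k|F(t_k)|^\eta\le C\int_I|F|^\eta.$$

Divide $\Omega$ into $M$ intervals carrying equal shares of $\int_\Omega|F|^\eta$, and refine this partition by $Z$. There are at most $M+7N$ cells. Let $P=P_I$ on each cell $I$, and put $e_I=\|F\|_{L^\eta(I)}$. Then
$$\|S-P\|_{L^p}\le C\|e\|_{\ell^p}\le C\|e\|_{\ell^\infty}^{1-\eta/p}\|e\|_{\ell^\eta}^{\eta/p}\le CM^{-r}\|F\|_{L^\eta(\Omega)}.$$
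It remains to apply (4). □

*Proof of (5).* Let $P_k$ be given by Lemma 4.1 with $M=2^kN$, and put $P_{-1}=0$. The difference $P_k-P_{k-1}$ has at most $16\cdot2^kN$ pieces, and its norm in $L^p$ is at most $C2^{-kr}\|S\|_{L^p}$. The sum of these differences converges to $S$ in $L^p(\Omega)$, hence in $L^\tau(\Omega)$. With $\mu=\min(1,\tau)$, inequality (2) gives
$$|S|_{B^\alpha_\tau}^\mu\le\sum_{k\ge0}|P_k-P_{k-1}|_{B^\alpha_\tau}^\mu\le CN^{\alpha\mu}\|S\|_{L^p}^\mu\sum_{k\ge0}2^{-k(r-\alpha)\mu}.$$
The series converges because $\alpha<r$. □

## 5. COMPLETE CHARACTERIZATIONS

### 5.1. Dictionaries in $L^p(\mathbb R)$

*Proof of Theorem 1.2.* (i) Choose $\beta>\alpha$ and put $1/s=\beta+1/p$. By (5) and (3), every $m$-term combination $S$ from $\mathcal D$ satisfies
$$\|c(S)\|_{\ell^s}\le Cm^\beta\|S\|_{L^p}.$$
By the general theory of Bernstein inequalities [DL93, Chap. 7], this gives
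$$\mathcal A^\alpha_q(\mathcal D)\hookrightarrow\big(L^p,\mathcal K^s_s(\mathcal B)\big)_{\alpha/\beta,q}.$$
By (3) and interpolation, the coefficient map sends the latter space boundedly into $(\ell^p_\infty,\ell^s)_{\alpha/\beta,q}=\ell^\tau_q$.

(ii) By Lemma A.1, the dictionary $\mathcal D_b$ is $\ell^p_1$-hilbertian, so (1) applies. Use Lemma A.2 with $\tau_0<\min\{1,(\alpha_0+1/p)^{-1}\}$. It provides the linear right inverse $f\mapsto Rc(f)$, and with it the embedding $\mathcal K^\tau_q(\mathcal B)\hookrightarrow\mathcal K^\tau_q(\mathcal D_b)$. Together with (1) and (i), this closes the chain of embeddings.

(iii) Given $\alpha$, choose a rational $b$ for which (ii) applies. Then $\mathcal D_b\subset\mathcal D_{\mathbb Q}$, so
$$\mathcal K^\tau_q(\mathcal B)=\mathcal T^\alpha_q(\mathcal D_b)\hookrightarrow\mathcal T^\alpha_q(\mathcal D_{\mathbb Q})\hookrightarrow\mathcal C^\alpha_q(\mathcal D_{\mathbb Q})\hookrightarrow\mathcal A^\alpha_q(\mathcal D_{\mathbb Q}).$$
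Again (i) closes the chain. □

### 5.2. Bounded intervals

On a bounded interval the generator need not decay. The next result therefore includes networks with one input and one hidden layer of GELU or error-function units, with unrestricted weights.

**Corollary 5.1.** *Let $\varphi$ be of Gaussian type of order $r_0$, let $\Omega$ be a bounded interval, and let $1<p<\infty$. Let $r\ge r_0$ be an integer, $0<\alpha<r$ and $0<q\le\infty$. Then $\Sigma_m(\varphi)$ and $\Pi_{m,r}$ have the same class $\mathcal A^\alpha_q$ in $L^p(\Omega)$. For $q=\tau=(\alpha+1/p)^{-1}$, this class is $B^\alpha_\tau(\Omega)$.*

*Proof.* Choose $\alpha<\beta<r$ and put $1/s=\beta+1/p$. By (5), the class of $\Sigma_m(\varphi)$ embeds in $(L^p,B^\beta_s)_{\alpha/\beta,q}$, which is the spline class.

Conversely, let $f$ belong to the spline class, and extend $f$ and its approximants by zero. Inequality (2) holds on $\mathbb R$ by monotone convergence. The proof of Theorem 1.2(i) then shows that the extension belongs to $\mathcal K^\tau_q(\mathcal B)$. Apply Theorem 1.2(iii) to $\varphi^{(r_0)}$. Each dilate and translate of $\varphi^{(r_0)}$ is a uniform limit on $\Omega$ of elements of $\Sigma_{r_0+1}(\varphi)$, and multiplying the number of terms by $r_0+1$ does not change the class. □

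## 6. SEVERAL VARIABLES

The restriction of a multivariate Gaussian to a line is a multiple of a Gaussian. Since Theorem 1.1 is uniform in the centers and widths, it gives an inverse estimate for mixtures with arbitrary covariances.

On $\Omega=(0,1)^d$, we use the Besov seminorm defined by differences along the axes,
$$[f]_{\alpha,\tau}^\tau=\sum_{i=1}^d\int_0^\infty t^{-\alpha\tau}\|\Delta^r_{te_i}f\|_{L^\tau}^\tau\,\frac{dt}{t}.$$
Each norm is taken over the points $x$ for which $x$ and $x+rte_i$ lie in $\Omega$.

**Corollary 6.1.** *Let $0<p<\infty$, $0<\alpha<r$ and $1/\tau=\alpha+1/p$. If*
$$S(x)=\sum_{k=1}^mc_k\exp\big(-\langle A_k(x-b_k),x-b_k\rangle\big),$$
*with real positive definite matrices $A_k$ and $b_k\in\mathbb R^d$, then*
$$[S]_{\alpha,\tau}\le C(d,r,p,\alpha)\,m^\alpha\|S\|_{L^p(\Omega)}.$$
*The power of $m$ cannot be lowered, even if every $A_k$ is a multiple of the identity.*

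*Proof.* Apply (5) on each segment of $\Omega$ parallel to $e_i$. Raise the inequality to the power $\tau$ and integrate over the other variables. Since $\tau<p$, Hölder's inequality gives the estimate.

For sharpness, let $P$ be a polynomial of degree less than $m$. The function $P(x_1)e^{-a|x|^2}$ is a uniform limit on $\Omega$ of combinations of $m$ translates of $e^{-a|x|^2}$. Letting $a\to0$, we see that $P(x_1)$ is a uniform limit of $m$-term sums of isotropic Gaussians.

Put $\xi=m/10$. The Taylor polynomial of $\cos(\xi x_1)$ of degree $m-1$ has error at most $(e/10)^m$ on $\Omega$. Hence there are $m$-term sums $S_m$ with $\|S_m-\cos(\xi x_1)\|_\infty\to0$. For large $m$, the norms $\|\Delta^r_{te_1}S_m\|_{L^\tau}$ are bounded below when $1/\xi\le t\le2/\xi$. Thus $[S_m]_{\alpha,\tau}\gtrsim m^\alpha$, while $\|S_m\|_{L^p}\le2$. □

**Remark 6.1.** The same upper bound, with the same proof, holds for ridge sums $\sum_{k\le m}c_k\varphi(\langle a_k,x\rangle+b_k)$ when $\varphi$ is of Gaussian type of order at most $r$. For $d\ge2$ the exponent $\alpha$ is larger than the isotropic Jackson exponent $\alpha/d$, so these estimates do not characterize the approximation classes.

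## 7. CONCLUSION

In $L^p(\mathbb R)$, $1<p<\infty$, Gaussians with free centers and widths have the same approximation classes as wavelets. The same is true of the Mexican hat. In particular, any algebraic rate reached with cancelling coefficients of unlimited size is also reached by thresholding a linear expansion in a sufficiently dense lattice system. This gives, for these redundant dictionaries, the complete characterization sought in [GN02].

The proof depends on the parameters of the Gaussians being real, since it counts sign changes. It does not apply to modulated Gaussians, and so it does not address the question on Gabor frames raised in [GN02].

## APPENDIX

Here $\varphi$ has order $0$ and $1<p<\infty$. We ignore the fixed normalizing factors and write
$$T_bc=\sum_{j,k}c_{j,k}2^{j/p}\varphi(2^j\cdot-kb),\qquad T_{\mathcal B}c=\sum_{j,k}c_{j,k}2^{j/p}\psi(2^j\cdot-k),$$
where $\psi$ is the Meyer wavelet. The arguments are standard. The second follows the perturbation method of [FJ90, KP02].

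### A.1. THE HILBERTIAN PROPERTY

**Lemma A.1.** *For every $b>0$, the dictionary $\mathcal D_b$ is $\ell^p_1$-hilbertian.*

*Proof.* For $m$ distinct dyadic intervals $I$, the sum $\sum_I|I|^{-1/p}\mathbf 1_I$ is bounded at each point by a constant times its largest term. Its norm in $L^p$ is therefore at most $Cm^{1/p}$. We also have
$$|\varphi(2^jx-kb)|\le C\sum_{l\in\mathbb Z}(1+|l|)^{-2}\,\mathbf 1_{[0,1)}\big(2^jx-\lfloor kb\rfloor-l\big),$$
and the map $k\mapsto\lfloor kb\rfloor$ has bounded multiplicity. So the sum of the moduli of any $m$ elements of $\mathcal D_b$ has norm at most $C_bm^{1/p}$. By [GN02, Proposition 3.1], a bound of this order for all signed sums of $m$ elements is equivalent to the $\ell^p_1$-hilbertian property. □

### A.2. A LINEAR REPRESENTATION

**Lemma A.2.** *Let $0<\tau_0<1$. There is $b_0>0$ with the following property. For $0<b\le b_0$ there is a linear operator $R$, bounded on $\ell^\tau_q$ for all $\tau_0<\tau<p$ and $0<q\le\infty$, such that $T_bR=T_{\mathcal B}$ on these spaces.*

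*Proof.* The function $\widehat\varphi$ has finitely many real zeros, and $\widehat\psi$ has compact support away from the origin. So for some integer $j_0$ we can write $\psi(2^{-j_0}\cdot)=h*\varphi$, where $h$ is a Schwartz function and $\widehat h$ has compact support away from the origin. Thus
$$\psi(x-k)=\int h(y-2^{j_0}k)\,\varphi(2^{j_0}x-y)\,dy.$$
Let $e_k$ be the error of the Riemann sum with step $b$:
$$e_k(x)=\psi(x-k)-b\sum_{l\in\mathbb Z}h(lb-2^{j_0}k)\,\varphi(2^{j_0}x-lb).$$
The error of such a sum is at most $b$ times the variation of the integrand. Hence, for all $i$ and $M$,
$$|e_k^{(i)}(x)|\le C_{i,M}\,b\,(1+|x-k|)^{-M}.$$
For small $b$, the function $\widehat h$ vanishes on $(2\pi/b)\mathbb Z$, and Poisson's formula gives $\int e_k=0$.

Let $E$ be the matrix whose column $(j,k)$ is the wavelet coefficient sequence of $2^{j/p}e_k(2^j\cdot)$. Put $\delta=|2^{-j}k-2^{-j'}k'|$. Use the vanishing moments of $\psi$ when $j'\ge j$, and the vanishing mean of $e_k$ when $j'<j$. This gives, for every $M$,
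$$|E_{(j',k'),(j,k)}|\le C_M\,b\begin{cases}2^{-(j'-j)M}(1+2^j\delta)^{-M},& j'\ge j,\\ 2^{-(j-j')(2-1/p)}(1+2^{j'}\delta)^{-M},& j'<j.\end{cases}$$
Take $M>1/\tau_0$. The columns of $E$ then have $\ell^{\tau_0}$ quasinorm at most $Cb$. Because $p>1$, the rows have $\ell^1$ norm at most $Cb$. For small $b$, the Neumann series of $(I-E)^{-1}$ therefore converges on $\ell^{\tau_0}$ and on $\ell^\infty$. By interpolation, this inverse is bounded on all the required spaces.

Finally, define
$$(R_0c)_{j+j_0,\,l}=2^{-j_0/p}\,b\sum_kh(lb-2^{j_0}k)\,c_{j,k}.$$
This operator is bounded on the same spaces, since $h$ decays rapidly. By construction $T_bR_0=T_{\mathcal B}(I-E)$ on finite sequences, and by continuity on every $\ell^s$ with $\tau_0<s<p$. Each required space is contained in one of these, so $R=R_0(I-E)^{-1}$ has the stated properties. □
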